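\documentclass[12pt]{article}
\usepackage{latexsym,amsfonts,amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\cU}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\te}{\hfill $\Box$}

\title{A short proof of the existence of optimal stationary policies
for ergodic Markov decision processes under uniform convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When a Markov decision process has countably many states, the infimum
of the long-run average cost over the deterministic stationary
policies need not be attained. A theorem of Xia, Guo and Cao states
that it is attained in continuous-time models with finite action sets
if all these policies are ergodic, the series of un-normalized
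steady-state probabilities and the series defining the average cost
converge uniformly over the policies, and the transition rates and
backward jumps are bounded. We give a short proof of this theorem,
which uses neither of the two boundedness conditions. It rests on one
observation: a ratio of two steady-state probabilities is a sum of
nonnegative path weights, and so is its reciprocal, which forces the
ratio to be continuous in the policy. A queue with abandonment and
batch service illustrates the wider scope of the result.
\end{abstract}
\textbf{Keywords}: Markov decision process, countable states, optimal
stationary policy, cycle formula, semicontinuity

\section{Introduction}\label{section_intro}
A Markov decision process (MDP) with finitely many states and actions
has finitely many deterministic stationary policies, so one of them
has the least long-run average cost. Queueing and inventory models
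usually call for a countable state space, and then a best stationary
policy may fail to exist; see Example~8.10.2 of \cite{Puterman94}.
This can happen even when every stationary policy is ergodic
\citep{Fisher1968}.

One way to obtain existence is to show that the average cost is a
continuous function on a compact set. Arguments of this kind go back
at least to \cite{Hordijk1974}, and \cite{Borkar1988} and
\cite{Altman1991} develop them for state-action frequencies.
\cite{Xia2020} take this approach for ergodic continuous-time MDPs
whose costs may be unbounded in both directions. Their main result
(Theorem~2 of that paper) assumes bounded transition rates, bounded
backward jumps, and the uniform convergence of two series. Its proof
truncates the balance equations and carries the resulting errors
through a linear system of growing size, then through the normalizing
constant, and finally into the cost.

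The essential point is that the steady-state probabilities depend
continuously on the policy, a question with its own literature.
\cite{Malyshev1979} study it for parametrized families of countable
Markov chains. The shortest earlier route to the theorem that we know
of passes through Lemma~6 of \cite{Borst2008}. One checks that the
steady-state distributions are tight, extracts a subsequence
converging to a probability distribution, passes to the limit in the
balance equations (these are finite sums when backward jumps are
bounded), and identifies the limit by uniqueness. In a different
direction, \cite{Seneta1968} and \cite{Tweedie1971} approximate
\emph{ratios} of the stationary probabilities of a single chain by
finite truncations. Bounding such a ratio from both sides by
exchanging the two states is a device from that literature; see
Chapter~7 of \cite{Seneta1981}.

In this paper, we show that the same exchange gives continuity in the
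policy at once, and with it the theorem of \cite{Xia2020}. By the
classical cycle formula, the ratio $\pi(j)/\pi(i)$ of two steady-state
probabilities is a sum of nonnegative terms, each involving finitely
many actions. It is therefore lower semicontinuous in the policy. So
is $\pi(i)/\pi(j)$, and hence both are continuous. This replaces the
error estimates of the original proof, and also the four steps of the
subsequence argument. The cycle formula is no deeper than what that
argument uses, since it is the textbook means of proving uniqueness
\citep[Theorem~1.7.6]{Norris1997}, and we include its short proof. For
finite action sets, only ergodicity and the two uniform convergence
conditions are needed; the bounds on rates and jumps play no part. As
in \cite{Xia2020}, optimality is always meant within the class of
deterministic stationary policies.

Section~\ref{section_idea} sets up the model and reduces the problem
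to the continuity of ratios. Section~\ref{section_queue} gives two
queueing examples, on which the proof does not depend.
Section~\ref{section_general} completes the proof, and
Section~\ref{section_conclusion} concludes.

\section{The Basic Idea}\label{section_idea}
Consider a continuous-time MDP on $\cS=\{0,1,\dots\}$ with a finite
nonempty action set $\cA(i)$ at each state $i$. An action
$a\in\cA(i)$ has a real cost rate $f(i,a)$ and transition rates
$q^a(i,j)\geq 0$, $j\neq i$, whose sum is finite. The deterministic
stationary policies form the set $\cU:=\prod_{i\in\cS}\cA(i)$. For
$u\in\cU$, write
\[
q_u(i,j):=q^{u(i)}(i,j), \qquad c_u(i):=\sum_{j\neq i}q_u(i,j).
\]

A policy $u$ is \emph{ergodic} if its Markov process is irreducible
and positive recurrent. (Remark~1 covers the convention that also
allows transient states.) In that case every $c_u(i)$ is positive, and
the jump chain, with transition probabilities
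$p_u(i,j):=q_u(i,j)/c_u(i)$ for $j\neq i$ and $p_u(i,i):=0$, is
irreducible and recurrent. The steady-state probabilities $\pi(i,u)$
are positive and satisfy the balance equations
\begin{equation}\label{balance}
\pi(j,u)\,c_u(j)=\sum_{i\neq j}\pi(i,u)\,q_u(i,j), \qquad j\in\cS;
\end{equation}
see Sections~3.4 and 3.5 of \cite{Norris1997}. The un-normalized
steady-state vector and the long-run average cost are
\begin{equation}\label{defs}
\nu(i,u):=\frac{\pi(i,u)}{\pi(0,u)}, \qquad
\eta(u):=\sum_{i=0}^{\infty}\pi(i,u)f(i,u(i)).
\end{equation}
A policy is \emph{optimal} if it minimizes $\eta$ over $\cU$, or
maximizes it when $f$ is a reward.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(a)] Every policy $u\in\cU$ is ergodic.
\item[(b)] The series $\sum_{i=0}^{\infty}\nu(i,u)$ and
$\sum_{i=0}^{\infty}\pi(i,u)f(i,u(i))$ both converge uniformly in
$u\in\cU$.
\end{enumerate}
\end{assumption}

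Part (a) is the standing hypothesis of \cite{Xia2020}, and part (b) is
their Assumption~3. Their theorem also requires their Assumption~2,
namely that there are constants $\Lambda$ and $M$ such that, for all
$u$, $i$ and $j$,
\begin{equation}\label{extra}
c_u(i)<\Lambda, \qquad\mbox{and}\qquad
q_u(j,i)=0 \ \mbox{ if } j>i+M.
\end{equation}
We do not assume (\ref{extra}).

Give $\cU$ the product topology, which is the topology of the metric
used by \cite{Xia2020}. As a countable product of finite sets, $\cU$
is a compact metric space. Any function of finitely many of the
actions $u(0),u(1),\dots$ is continuous on it.

\begin{theorem}\label{thm1}
Suppose that Assumption~\ref{ass} holds and that $\nu(i,\cdot)$ is
continuous for every $i\in\cS$. Then $\eta$ is continuous and attains
its minimum and its maximum on $\cU$.
\end{theorem}
\noindent{\it Proof:} A uniformly convergent series of continuous
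functions has a continuous sum. Hence $Z:=\sum_i\nu(i,\cdot)\geq 1$ is
continuous, then so is each $\pi(i,\cdot)=\nu(i,\cdot)/Z$, and then so
is $\eta$. Its extrema are attained because $\cU$ is compact. \te

\medskip
The continuity of $\nu(i,\cdot)$ will come from the following
elementary fact, in which $1/0$ is read as $\infty$.

\begin{lemma}\label{lem1}
Let $g$ be a function from a metric space to $[0,\infty)$. If each of
$g$ and $1/g$ is the pointwise sum of a series of nonnegative
continuous functions, then $g$ is continuous.
\end{lemma}
\noindent{\it Proof:} Let $u_n\to u$. Every partial sum $s$ of the
series for $g$ satisfies
$\liminf_n g(u_n)\geq\lim_n s(u_n)=s(u)$, so
$\liminf_n g(u_n)\geq g(u)$. The same inequality for $1/g$ says that
$\limsup_n g(u_n)\leq g(u)$. \te

\section{Examples in Queueing Systems}\label{section_queue}
In the first example the continuity of $\nu$ can be read from a
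formula. The second shows why a general argument is useful.

\begin{example}\label{ex1}
Consider a controlled birth-death queue, such as the group-server
queue in Section~3 of \cite{Xia2020}, that satisfies
Assumption~\ref{ass}. Here
\[
\nu(n,u)=\prod_{l=1}^{n}\frac{q_u(l-1,l)}{q_u(l,l-1)}
\]
involves only $u(0),\dots,u(n)$. Theorem~\ref{thm1} therefore gives an
optimal stationary policy. \te
\end{example}

\begin{example}\label{ex2}
Customers arrive at rate $\lambda>0$, and each customer present
abandons at rate $\theta>0$. When $n\geq 1$ customers are present, the
controller chooses from a finite set of pairs $(\mu,b)$ with
$\mu\geq 0$ and $1\leq b\leq n$, and a batch of $b$ customers then
departs at rate $\mu$. Suppose that $|f(n,a)|\leq B^{n+1}$ for some
constant $B$.

Under any policy the queue is irreducible and has drift at most
$\lambda-n\theta$ at state $n$, so it is ergodic by Foster's
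criterion. Equating the flows into and out of $\{0,\dots,n-1\}$ gives
$n\theta\,\pi(n,u)\leq\lambda\,\pi(n-1,u)$. Hence
\[
\pi(n,u)\leq\nu(n,u)\leq\frac{(\lambda/\theta)^n}{n!},
\]
and Assumption~\ref{ass} holds. The first condition in (\ref{extra})
fails, and so does the second if every state allows $b=n$ with
$\mu>0$. In general $\nu(n,u)$ now depends on infinitely many actions.
Theorem~\ref{thm2} below still provides an optimal stationary policy.
\te
\end{example}

\section{The General Case}\label{section_general}
For a general process, a sum of finite products takes the place of the
single product in Example~\ref{ex1}. Given states $i\neq j$, let
$\Gamma(i,j)$ be the set of finite paths $\gamma=(k_0,\dots,k_n)$ from
$i$ to $j$ that never return to $i$; that is,
\[
k_0=i,\qquad k_n=j,\qquad
k_m\notin\{i,k_{m-1}\}\ \mbox{ for } m=1,\dots,n.
\]
This set is countable and does not depend on the policy. Give each
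path the weight
\[
w(\gamma,u):=\prod_{m=1}^{n}\frac{q_u(k_{m-1},k_m)}{c_u(k_m)}\geq 0.
\]
The next lemma is the cycle formula for one fixed process. Both the
formula and its proof by time reversal are classical; see
\cite{Derman1954} and Section~I.9 of \cite{Chung1967}.

\begin{lemma}\label{lem2}
If $u$ is ergodic and $i\neq j$, then
\[
\frac{\pi(j,u)}{\pi(i,u)}=\sum_{\gamma\in\Gamma(i,j)}w(\gamma,u).
\]
\end{lemma}
\noindent{\it Proof:} We omit $u$ from the notation. By
(\ref{balance}),
\[
\hat p(l,k):=\frac{\pi(k)c(k)}{\pi(l)c(l)}\,p(k,l)
\]
is a stochastic matrix. The same relation holds between $\hat p^{\,n}$
and $p^n$ for every $n$, so $\hat p$ is irreducible and recurrent, as
$p$ is. The $\hat p$-chain started at $j$ therefore reaches $i$ with
probability one. Its path up to the first visit to $i$, read
backwards, is an element of $\Gamma(i,j)$. Thus
\[
1=\sum_{\gamma\in\Gamma(i,j)}\prod_{m=1}^{n}
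\frac{\pi(k_{m-1})\,q(k_{m-1},k_m)}{\pi(k_m)\,c(k_m)}
=\frac{\pi(i)}{\pi(j)}\sum_{\gamma\in\Gamma(i,j)}w(\gamma),
\]
since the factors $\pi(k_m)$ telescope. \te

\medskip
We can now prove the main result, which contains Theorem~2 of
\cite{Xia2020}.

\begin{theorem}\label{thm2}
Under Assumption~\ref{ass}, the average cost $\eta$ is continuous and
attains its minimum and its maximum on $\cU$. In particular, an
optimal stationary policy exists.
\end{theorem}
\noindent{\it Proof:} We have $\nu(0,\cdot)=1$. For $i\geq 1$,
Lemma~\ref{lem2} applied to the pairs $(0,i)$ and $(i,0)$ gives
\begin{equation}\label{two}
\nu(i,u)=\sum_{\gamma\in\Gamma(0,i)}w(\gamma,u), \qquad
\frac{1}{\nu(i,u)}=\sum_{\gamma\in\Gamma(i,0)}w(\gamma,u).
\end{equation}
Each weight is nonnegative, and it is continuous in $u$ because it
involves only the actions at the finitely many states of $\gamma$. So
$\nu(i,\cdot)$ is continuous by Lemma~\ref{lem1}, and
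Theorem~\ref{thm1} applies. \te

\medskip
\noindent\textbf{Remark~1.} Some authors allow an ergodic process to
have transient states. The normalization $\nu(0,u)=1$ then requires
state $0$ to lie in the closed positive recurrent class $C$, which is
accessible from every state and may depend on $u$.
Theorem~\ref{thm2} holds under this convention too. The policies with
$c_u(0)=0$ form an open and closed set on which $\nu(i,\cdot)=0$ for
all $i\geq 1$. For the other policies all $c_u(k)$ are positive, and
it suffices to check (\ref{two}). If $i\in C$, apply Lemma~\ref{lem2}
to the process on $C$. If $i\notin C$, both sides of the first
identity are $0$, and the second sum must be shown to be infinite. Fix
a path in $\Gamma(i,0)$ of positive weight and append to it any loop
from $0$ to $0$ in $C$. The loops of length $n$ have total weight
$p_u^n(0,0)$, and $\sum_n p_u^n(0,0)=\infty$ by recurrence. \te

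\medskip
\noindent\textbf{Remark~2.} In the proofs of Theorems~\ref{thm1} and
\ref{thm2}, finiteness of the action sets serves only to make $\cU$
compact and the weights and costs continuous. For irreducible
processes satisfying Assumption~\ref{ass}, the same proofs therefore
cover compact metric action sets, provided that $q^a(i,j)$,
$\sum_{j\neq i}q^a(i,j)$ and $f(i,a)$ are continuous in $a$. \te

\section{Conclusion}\label{section_conclusion}
For a countable-state MDP with finite action sets, ergodicity of all
deterministic stationary policies already makes the un-normalized
steady-state probabilities continuous in the policy. To see this, one
reads the cycle formula once in each direction. The uniform
convergence conditions of \cite{Xia2020} are needed only to sum two
series of continuous functions, after which compactness yields a best
deterministic stationary policy. Their theorem thus holds without any
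bound on the transition rates or on the size of the jumps.

\begin{thebibliography}{99}

\bibitem[Altman and Shwartz(1991)]{Altman1991}
Altman, E. and Shwartz, A. (1991). Markov decision problems and
state-action frequencies. \emph{SIAM Journal on Control and
Optimization} 29, 786--809.

\bibitem[Borkar(1988)]{Borkar1988}
Borkar, V. S. (1988). A convex analytic approach to Markov decision
processes. \emph{Probability Theory and Related Fields} 78, 583--602.

\bibitem[Borst et~al.(2008)]{Borst2008}
Borst, S., Jonckheere, M., and Leskel\"a, L. (2008). Stability of
parallel queueing systems with coupled service rates. \emph{Discrete
Event Dynamic Systems} 18, 447--472. Lemma numbering as in
arXiv:1001.1560.

\bibitem[Chung(1967)]{Chung1967}
Chung, K. L. (1967). \emph{Markov Chains with Stationary Transition
Probabilities}, 2nd edition. Springer.

\bibitem[Derman(1954)]{Derman1954}
Derman, C. (1954). A solution to a set of fundamental equations in
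Markov chains. \emph{Proceedings of the American Mathematical Society}
5, 332--334.

\bibitem[Fisher and Ross(1968)]{Fisher1968}
Fisher, L. and Ross, S. M. (1968). An example in denumerable decision
processes. \emph{Annals of Mathematical Statistics} 39, 674--675.

\bibitem[Hordijk(1974)]{Hordijk1974}
Hordijk, A. (1974). \emph{Dynamic Programming and Markov Potential
Theory}. Mathematical Centre Tracts 51, Mathematisch Centrum,
Amsterdam.

\bibitem[Malyshev and Menshikov(1979)]{Malyshev1979}
Malyshev, V. A. and Menshikov, M. V. (1979). Ergodicity, continuity
and analyticity of countable Markov chains (in Russian). \emph{Trudy
Moskovskogo Matematicheskogo Obshchestva} 39, 3--48.

\bibitem[Norris(1997)]{Norris1997}
Norris, J. R. (1997). \emph{Markov Chains}. Cambridge University
Press.

\bibitem[Puterman(1994)]{Puterman94}
Puterman, M. L. (1994). \emph{Markov Decision Processes: Discrete
Stochastic Dynamic Programming}. Wiley.

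\bibitem[Seneta(1968)]{Seneta1968}
Seneta, E. (1968). Finite approximations to infinite non-negative
matrices, II: refinements and applications. \emph{Proceedings of the
Cambridge Philosophical Society} 64, 465--470.

\bibitem[Seneta(1981)]{Seneta1981}
Seneta, E. (1981). \emph{Non-negative Matrices and Markov Chains}, 2nd
edition. Springer.

\bibitem[Tweedie(1971)]{Tweedie1971}
Tweedie, R. L. (1971). Truncation procedures for non-negative
matrices. \emph{Journal of Applied Probability} 8, 311--320.

\bibitem[Xia et~al.(2020)]{Xia2020}
Xia, L., Guo, X., and Cao, X.-R. (2020). On the existence of optimal
stationary policies for average Markov decision processes with
countable states. arXiv:2007.01602.

\end{thebibliography}

\end{document}
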